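\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\vphi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\ggrad}{grad}

\title[Riemannian Stationarity under Cubic Control]
{On the Complexity of Riemannian Stationarity under Cubic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Elshiaty and Petra proved that mirror descent attains a squared Riemannian gradient norm of order $1/N$ for relatively smooth objectives, given a one-sided bound $K$ on the cubic tensor along its steps. We determine how far any method can improve on this, in terms of the initial objective gap. For nonconvex objectives and $K>0$, we find the exact dimension-free minimax constant; mirror descent with step size $1/L$ attains it. For convex objectives, the order $1/N$ remains optimal, even with $K=0$ and in dimension two. If the objective is convex and the whole cubic tensor is bounded by a fixed positive constant, the optimal dimension-free order for large $N$ is $N^{-4/3}$, compared with $N^{-2}$ in Euclidean space. The lower bounds hold for randomized methods that know the potential and observe all derivatives of the objective.
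\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
The cost of making a Euclidean gradient small is well understood. Let $f$ have an $L$-Lipschitz gradient, and let $f(x_0)-\inf f\leq\Delta$. In high dimension, the best squared gradient norm that $N$ queries can guarantee has order $L\Delta/N$, and convexity improves this to $L\Delta/N^2$~\cite{CDHS1,CDHS2,KF}. Relative smoothness~\cite{BBT,LFN} is the more flexible requirement
\begin{equation*}
    \partial^2 f\preceq L\,\partial^2\vphi
\end{equation*}
for a convex potential $\vphi$. The gradient is then naturally measured in the dually flat metric $g=\partial^2\vphi$.

Elshiaty and Petra~\cite{EP} showed that mirror descent need not drive this Riemannian gradient norm to zero, because the metric can shrink along a step. They recovered the order $1/N$ under a one-sided bound on the cubic tensor $C=\partial^3\vphi$. This raises two questions. Can another method do better under the same hypothesis? And once the cubic tensor is controlled, does convexity restore the Euclidean order $1/N^2$? Theorem~\ref{thm:exact} answers the first question with an exact constant. Theorems~\ref{thm:convex} and~\ref{thm:plane} answer the second negatively. Under the one-sided bound, convexity does not change the order at all. Under a uniform bound on $C$, however small, the optimal order is $N^{-4/3}$ as $N\to\infty$.

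\subsection*{Related Work}
The closest result is~\cite[Theorem~4.3]{EP}, which is an upper bound for mirror descent. Lower bounds for \emph{function values} under relative smoothness were proved in~\cite{DTAB}, for a potential constructed together with the objective, and in~\cite{AO}, for the entropy on the simplex. Accelerated rates for function values under bounds on metric distortion appear in~\cite{HRX,Scieur}. The papers~\cite{CLS,Zhang} study the mismatch between Bregman residuals and classical stationarity. We are not aware of earlier oracle lower bounds for the Riemannian gradient norm under cubic control, beyond the Euclidean case $C=0$.

Our convex instances live on hyperbolic space. That negative curvature obstructs acceleration was shown in~\cite{HM,CB} for functions that are convex along Levi--Civita geodesics. Our objectives are convex in the primal affine coordinates, and the argument is a reduction to a Euclidean problem.

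Several tools are borrowed. The Euclidean problems adapt Nesterov's tridiagonal quadratic~\cite{Nesterov04} and the bisection argument of~\cite{NY}. Hiding coordinates from a randomized method by flat regions follows~\cite{WS,CDHS1}. The local step of our accelerated method is the accumulative regularization of~\cite{LOZ}; see also~\cite{AZ}.

\subsection*{Contribution and Organisation}
\begin{enumerate}
    \item \textit{The exact constant for nonconvex objectives.}
    Under the cubic condition of~\cite{EP} with constant $K>0$, the dimension-free minimax squared gradient norm after $N$ queries is
    \begin{equation*}
        \frac{K^2}{L\,(e^{-K/L}-1+K/L)}\cdot\frac{\Delta}{N}.
    \end{equation*}
    The negative entropy is a worst case if the point found must satisfy $f\leq f(x_0)$; see Section~\ref{sec:exact}.
    \item \textit{The limits of acceleration for convex objectives.}
    \begin{enumerate}
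        \item \textit{Bounded cubic tensor.}
        If $|C(v,v,v)|\leq2\beta\|v\|_g^3$ and $\eps\leq\frac1{10}\min\{L/\beta,\sqrt{L\Delta}\}$, the dimension-free complexity of reaching $\|\ggrad f\|_g\leq\eps$ is
        \begin{equation*}
            \Theta\Bigl(\frac{\sqrt{L\Delta}}{\eps}+\frac{\Delta\sqrt{L\beta}}{\eps^{3/2}}\Bigr).
        \end{equation*}
        The potential of the normal family is a worst case; see Sections~\ref{sec:reduction} and~\ref{sec:proof-convex}.
        \item \textit{One-sided cubic condition.}
        With only the hypothesis of~\cite{EP}, the order $L\Delta/N$ is optimal already in dimension two, with $K=0$ and $\frac L2g\preceq\partial^2f\preceq Lg$; see Section~\ref{sec:proof-plane}.
    \end{enumerate}
\end{enumerate}
Section~\ref{sec:setting} fixes the two forms of cubic control and the oracle model. Appendix~\ref{app} proves the two Euclidean lemmas used in Section~\ref{sec:convex}.

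\subsection*{Notation}
The symbol $\partial$ denotes derivatives in affine coordinates, $|\cdot|$ is the Euclidean norm, and $s_+=\max\{s,0\}$. Smooth means $C^\infty$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute unless stated otherwise.

\section{Geometric Setting and Oracle Model}\label{sec:setting}
\subsection{Two forms of cubic control}
A \emph{potential} is a Legendre function $\vphi$ on $\R^n$ that is smooth, with $g=\partial^2\vphi\succ0$, on the interior $M$ of its domain. Its conjugate is $\vphi^\ast$, its Bregman divergence is $D$, and the dual coordinates $\eta=\partial\vphi(x)$ range over the convex set $M^\ast$. For smooth $f:M\to\R$,
\begin{equation*}
    \|\ggrad f(x)\|_g^2=\la\partial f(x),\,g(x)^{-1}\partial f(x)\ra .
\end{equation*}
Given $\vphi$, a point $x_0\in M$ and $L,\Delta>0$, let $\cF(L,\Delta)$ be the set of smooth $f$ with $\partial^2f\preceq Lg$ on $M$ and $f(x_0)-\inf f\leq\Delta$.

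Mirror descent with step size $\alpha$ is the iteration $\eta_{k+1}=\eta_k-\alpha G_k$, where $G_k=\partial f(x_k)$. A step is \emph{admissible} if $\eta_{k+1}\in M^\ast$. Set
\begin{equation*}
    q_k(s):=\partial^2\vphi^\ast(\eta_k-s\alpha G_k)[G_k,G_k],
    \qquad
    \cS_\alpha(x_k):=\int_0^1q_k(s)\,ds .
\end{equation*}
The \emph{one-sided cubic condition} of~\cite{EP} is
\begin{equation}\label{eq:onesided}
    \partial^3\vphi^\ast(\eta_k-s\alpha G_k)[G_k,G_k,G_k]\leq K\,q_k(s)
    \qquad\text{for all }k\geq0,\ s\in[0,1].
\end{equation}
For $f\in\cF(L,\Delta)$, admissible steps and $\alpha L<1$, it yields~\cite[Corollary~4.2 and Theorem~4.3]{EP}
\begin{equation}\label{eq:EP}
    \min_{0\leq k<N}\|\ggrad f(x_k)\|_g^2\leq\frac{K}{(1-e^{-\alpha K})(1-\alpha L)}\cdot\frac\Delta N .
\end{equation}

Condition~\eqref{eq:onesided} refers to a trajectory. A condition on the geometry alone is a \emph{bounded cubic tensor},
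\begin{equation}\label{eq:bounded}
    |C(v,v,v)|\leq2\beta\,\|v\|_g^3\qquad\text{for all }v\in TM,
\end{equation}
that is, self-concordance of $\vphi$~\cite{NN}. It is the stronger hypothesis. Indeed, $\partial^3\vphi^\ast$ represents $-C$ in dual coordinates, so~\eqref{eq:bounded} gives $|(q_k^{-1/2})'|\leq\alpha\beta$ when $G_k\neq0$. Integrating from a maximum point of $q_k$, we obtain
\begin{equation}\label{eq:SQ}
    \cS_\alpha(x_k)\geq\frac{Q_k}{1+\alpha\beta\sqrt{Q_k}},\qquad Q_k:=\max_{[0,1]}q_k .
\end{equation}
For $\alpha L<1$ the sequence $\cS_\alpha(x_k)$ is bounded~\cite[Proposition~4.1]{EP}. Hence~\eqref{eq:onesided} holds with $K=2\beta\sup_k\sqrt{Q_k}<\infty$.

\subsection{Methods}\label{sec:methods}
A \emph{method} knows $\vphi$, $x_0$ and all parameters. It queries points $\xi_1,\xi_2,\ldots\in M$ and receives the value and all derivatives of $f$ at each of them. Each query is a measurable function of the earlier answers and of a random seed. A point returned as output counts as a query. The first $N$ queries of mirror descent are $x_0,\dots,x_{N-1}$.

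Each lower bound below constructs a random objective on which every deterministic method fails with probability at least $3/4$. By Fubini's theorem, every randomized method then fails with that probability on some fixed objective.

We also use the following \emph{truncation principle}, which is immediate by induction. Let $\xi_1,\dots,\xi_N$ be the queries of a deterministic method when its $k$-th query is answered from a function $f^{(k)}$. If $f=f^{(k)}$ near $\xi_k$ for every $k\leq N$, then these are also its queries on $f$.

\section{The Exact Constant under the One-Sided Condition}\label{sec:exact}
Define
\begin{equation*}
    E(b):=e^{-b}-1+b,\qquad \Gamma(L,K):=\frac{K^2}{L\,E(K/L)},\qquad\Gamma(L,0):=2L .
\end{equation*}

\begin{theorem}[Exact minimax bound]\label{thm:exact}
Let $L,\Delta>0$ and $N\geq1$.
\begin{enumerate}
    \item[(i)] Let $f\in\cF(L,\Delta)$. If mirror descent with $\alpha=1/L$ is admissible and satisfies~\eqref{eq:onesided} with $K\geq0$, then $f(x_k)$ is nonincreasing and
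    \begin{equation*}
        \min_{0\leq k<N}\|\ggrad f(x_k)\|_g^2\leq\Gamma(L,K)\,\frac\Delta N .
    \end{equation*}
    \item[(ii)] Let $K>0$ and $\sigma<\Gamma(L,K)\Delta/N$. There are a dimension $n$, a potential with $M=M^\ast=\R^n$ and complete metric, and a point $x_0$ with the following property. For every method there is $f\in\cF(L,\Delta)$ such that~\eqref{eq:onesided} holds for every starting point and step size, and, with probability at least $3/4$,
    \begin{equation*}
        \|\ggrad f(\xi_k)\|_g^2>\sigma\qquad\text{for all }k\leq N .
    \end{equation*}
    \item[(iii)] Statement \textup{(ii)} also holds for the negative entropy on $M=\R^n_{++}$, if its conclusion is restricted to the queries with $f(\xi_k)\leq f(x_0)$. The objective satisfies $\partial_if\leq K$ on $M$ for all $i$.
\end{enumerate}
\end{theorem}

The gradient bound in (iii) is the hypothesis of~\cite[Corollary~4.4]{EP}, imposed on all of $M$. At $\alpha=1/(2L)$ the constant in~\eqref{eq:EP} is at most $4L+2K$, while $\Gamma(L,K)\geq\max\{2L,K\}$. So no method improves~\eqref{eq:EP}, at its best step size, by more than a factor of four.

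\begin{remark}[The restriction in (iii) is necessary]
For the entropy, one mirror step from $x$ gives $f(x)-\inf f\geq L\sum_ix_iE(\partial_if(x)/L)$; see~\eqref{eq:onestep}. Along $x=sx_0$ with $s\to0$, relative smoothness bounds $f(x)$ from above. Hence $-\partial_if(x)$ grows at most logarithmically in $1/s$. Together with $\partial_if\leq K$, this gives $\|\ggrad f(sx_0)\|_g\to0$ for every objective in the class. Compare the spurious stationary points of~\cite{CLS}.
\end{remark}

\subsection{The upper bound}
\begin{proof}[Proof of Theorem~\ref{thm:exact}\textup{(i)}]
Relative smoothness gives $f(x_{k+1})\leq f(x_k)+\la G_k,x_{k+1}-x_k\ra+LD(x_{k+1},x_k)$. Substituting $G_k=L(\eta_k-\eta_{k+1})$ and applying Taylor's formula to $\vphi^\ast$, we get
\begin{equation}\label{eq:onestep}
    f(x_k)-f(x_{k+1})\geq L\,D(x_k,x_{k+1})=\frac1L\int_0^1(1-s)\,q_k(s)\,ds .
\end{equation}
As in~\cite{EP}, condition~\eqref{eq:onesided} and Gr\"onwall's inequality give $q_k(s)\geq e^{-Ks/L}q_k(0)$. The right-hand side of~\eqref{eq:onestep} is therefore at least $q_k(0)/\Gamma(L,K)$. Since $q_k(0)=\|\ggrad f(x_k)\|_g^2$, summation over $k<N$ finishes the proof.
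\end{proof}

\subsection{A chain of switches}
The hard objective will have slope almost $K$ in one coordinate. Moving that coordinate slightly, in either direction, switches on the same slope in the next hidden coordinate. The switches enter the objective as a concave term, so relative smoothness does not limit how abrupt they are.

Fix a smooth convex $\omega:\R\to\R$ with $\omega=0$ on $(-\infty,1]$ and $\omega'=1$ on $[2,\infty)$. Then $0\leq\omega'\leq1$, $\omega(s)\leq s_+$ and $\omega(3)\geq1$. For $\tau\in(0,1)$ put $\gamma_j:=(\tau^2/5)^j$ and $\omega_j(s):=\gamma_j\omega(s/\gamma_j)$. For $y\in\R^N$ define
\begin{equation*}
    W(y):=\sum_{j=1}^N\omega_j(A_j),\qquad
    A_1:=\tau^2-y_1,\qquad
    A_j:=\tau^2\omega_{j-1}(|y_{j-1}|)-y_j\quad(j\geq2).
\end{equation*}

\begin{lemma}[Properties of the chain]\label{lem:chain}
The function $W$ is smooth and convex, and:
\begin{enumerate}
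    \item[(a)] $0\leq W(y)\leq\tau^2+\sum_j\bigl((-y_j)_++\tau^2|y_j|\bigr)$;
    \item[(b)] $-\tau^2\leq-\partial_jW\leq1+\tau^2$ for all $j$;
    \item[(c)] if $|y_N|<3\gamma_N$, there is $j$ with $|y_j|<\tau^2$ and $-\partial_jW(y)\geq1-\tau^2$;
    \item[(d)] if $k\geq1$ and $|y_j|<\gamma_N$ for all $j\geq k$, the terms of $W$ with index greater than $k$ vanish near $y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each $A_j$ is smooth and convex, and $\omega_j$ is convex and nondecreasing. Part (a) follows from $0\leq\omega_j(s)\leq s_+$. The derivative $-\partial_jW$ differs from $\omega_j'(A_j)\in[0,1]$ by at most $\tau^2$, which gives (b).

For (c), take the least $j$ with $|y_j|<3\gamma_j$. If $j\geq2$, then $\omega_{j-1}(|y_{j-1}|)\geq\gamma_{j-1}$. In all cases $A_j\geq5\gamma_j-3\gamma_j$, so $\omega_j'(A_j)=1$. In the situation of (d), for $j>k$ we have $A_j=-y_j<\gamma_j$ near $y$.
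\end{proof}

\subsection{The lower bound}
\begin{proof}[Proof of Theorem~\ref{thm:exact}\textup{(ii)} and \textup{(iii)}]
Dividing $f$ by $L$, we may assume $L=1$. For $w>0$, replacing $(\vphi,f,x_0)$ by $(w\vphi(\cdot/w),wf(\cdot/w),wx_0)$ preserves $L$ and $K$. It multiplies the gap and the squared gradient norm by $w$, and it changes the entropy only by an affine term. It therefore suffices to construct instances with gap at most $NE(K)+o(1)$ and squared gradient norms at least $K^2-o(1)$. Here $o(1)$ refers to $\tau\to0$ with $K,N$ fixed, and $\tau$ is small throughout.

\emph{The potential.} Let $\vphi(x)=\sum_{i=1}^n\phi(x_i)$, where $\phi''=1/a$ and $\phi(1)=\phi'(1)=0$. For (iii), take $a(s)=s$ on $(0,\infty)$. For (ii), take a smooth $a:\R\to(0,\infty)$ with $0\leq a'\leq1$ that is constant on $(-\infty,0]$ and equals $s$ for $s\geq e^{-2K}$. This metric is complete, since $\int a^{-1/2}$ diverges at both ends. In both cases $M^\ast=\R^n$, and $\phi(s)=s\ln s-s+1$ for $s\geq e^{-2K}$.

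At corresponding points, $(\phi^\ast)''=a$ and $(\phi^\ast)'''=a'a$. Since $0\leq a'\leq1$, condition~\eqref{eq:onesided} holds along every mirror step as soon as $\partial_if\leq K$ on $M$ for all $i$.

\emph{The objective.} Choose a smooth $m:\R\to(-\infty,2\tau]$ with $0\leq m'\leq1$ and $m(s)=s$ for $s\leq\tau$. Define $p$ by $p(1)=0$ and $p'=m\circ\phi'$. Then $p\geq0$, $0\leq p''\leq\phi''$, $p'\leq2\tau$, and $p(s)=\phi(s)$ for $s\leq e^\tau$.

Let $x_0=(1,\dots,1)$. Draw distinct indices $i_1,\dots,i_N\in\{1,\dots,n\}$ uniformly at random, write $y_j=x_{i_j}-1$, and set
\begin{equation*}
    P(x):=\sum_{i=1}^np(x_i),\qquad\kappa:=\frac{K-2\tau}{1+\tau^2},\qquad
    F:=(1-\tau)P-\kappa W(y).
\end{equation*}
The objective is $f:=\Psi\circ F+\tau P$. Here $\Psi$ is smooth and concave, $\Psi(s)=s$ for $s\leq R$, and $\Psi$ is constant on $[R+1,\infty)$. The level $R\geq1$ is fixed below, independently of $n$. Since $0\leq\Psi'\leq1$, $\Psi''\leq0$ and $W$ is convex, we have $\partial^2f\preceq\partial^2P\preceq g$. By Lemma~\ref{lem:chain}(b), $\partial_if\leq2\tau+\kappa(1+\tau^2)=K$.

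\emph{The gap.} For $b\in[-\tau,2K]$, the concave function $b(1-s)-p(s)$ has maximum $E(b)$, attained at $s=e^{-b}$. Apply this with $b=b_\tau:=K/(1-2\tau)$ when $y_j\leq0$, and with $b=-\tau^2b_\tau$ when $y_j>0$. Lemma~\ref{lem:chain}(a) then gives $\kappa W\leq(1-2\tau)P+B$, where
\begin{equation*}
    B:=K\tau^2+N\max\{E(b_\tau),E(-\tau^2b_\tau)\}=NE(K)+o(1).
\end{equation*}
Hence
\begin{equation}\label{eq:coercive}
    F\geq\tau P-B .
\end{equation}
In particular $f\geq-B$. Since $f(x_0)\leq0$, the gap is at most $B$.

\emph{Points with $F\leq R$ and $|y_N|<\gamma_N$.} Here $\Psi'(F)=1$. For the index $j$ from Lemma~\ref{lem:chain}(c), we have $a(x_{i_j})\geq1-\tau^2$ and $\partial_{i_j}f\geq\ln(1-\tau^2)+\kappa(1-\tau^2)$. Thus $\|\ggrad f\|_g^2\geq K^2-o(1)$.

\emph{Points with $F>R$.} In case (iii), take $R=1$. These points have $f>f(x_0)$, so nothing is claimed about them. In case (ii), write
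\begin{equation*}
    \partial_if=c\,(p'(x_i)+r_i),\qquad c:=\tau+(1-\tau)\Psi'(F)\geq\max\{\tau,\Psi'(F)\}.
\end{equation*}
Then $r_i=0$ for $i\notin\{i_1,\dots,i_N\}$, and $-K\tau^2\leq r_i\leq K$ otherwise. Outside $[e^{-2K},e^\tau]$ we have $p'\leq-2K$ or $p'\geq\tau\geq2K\tau^2$. Inside this interval, $p\leq1$. So $|\partial_if|\geq\frac\tau2|p'(x_i)|$ for all but at most $N$ indices, and the exceptions contribute at most $N$ to $P$.

Moreover, $c_0:=\inf_{s\neq1}a(s)p'(s)^2/p(s)$ is positive. Indeed, the ratio is continuous and positive, tends to $2$ as $s\to1$ and as $s\to-\infty$, and is at least $\tau/2$ for $s\geq e^\tau$. Since $P\geq F>R$, the choice $R=N+4K^2/(\tau^2c_0)$ gives
\begin{equation*}
    \|\ggrad f\|_g^2\geq\tfrac14\tau^2c_0\,(P-N)\geq K^2 .
\end{equation*}

\emph{The queries.} It remains to show that all $N$ queries are of these two types. Let $f^{(k)}$ be defined like $f$, using only the first $k$ terms of $W$. It depends only on $i_1,\dots,i_k$. Run a deterministic method, answering its $k$-th query $\xi_k$ from $f^{(k)}$. Then $\xi_k$ depends only on $i_1,\dots,i_{k-1}$.

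Put $R':=(R+1+B)/\tau$. A point with $P\leq R'$ has at most $R'':=R'/\min_\pm p(1\pm\gamma_N)$ coordinates with $|x_i-1|\geq\gamma_N$. By a union bound, with probability at least $1-N^2R''/(n-N)$, every $k\leq N$ satisfies
\begin{equation*}
    P(\xi_k)>R'\qquad\text{or}\qquad|y_j(\xi_k)|<\gamma_N\ \text{ for all }j\geq k .
\end{equation*}
Choose $n$ so that this probability is at least $3/4$. In the first alternative, \eqref{eq:coercive} gives $F>R+1$ near $\xi_k$. Truncation only increases $F$, so $f=f^{(k)}$ there. In the second, $f=f^{(k)}$ near $\xi_k$ by Lemma~\ref{lem:chain}(d). By the truncation principle, the $\xi_k$ are the queries on $f$. Each of them has $F>R$ or $|y_N|<\gamma_N$, as required.
\end{proof}

\section{Convex Objectives}\label{sec:convex}
The switches of Section~\ref{sec:exact} are not available for convex $f$, and the difficulty has to come from the geometry. For $d\geq1$, consider the \emph{Gaussian potential}
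\begin{equation}\label{eq:gauss}
    \vphi_\beta(t,z):=\frac1{\beta^2}\Bigl(\frac{|z|^2}{2t}-\ln t\Bigr),\qquad(t,z)\in M=(0,\infty)\times\R^d .
\end{equation}
Up to constants and a linear change of variables, it is the log-partition function of the isotropic normal distributions with unknown mean and variance. It satisfies~\eqref{eq:bounded} by Lemma~\ref{lem:gauss} below.

\begin{theorem}[Complexity under a bounded cubic tensor]\label{thm:convex}
Let $L,\Delta,\beta>0$ and $0<\eps\leq\frac1{10}\min\{L/\beta,\sqrt{L\Delta}\}$, and set
\begin{equation*}
    T:=\frac{\sqrt{L\Delta}}{\eps}\sqrt{1+\frac{\beta\Delta}{\eps}} .
\end{equation*}
\begin{enumerate}
    \item[(i)] For every potential satisfying~\eqref{eq:bounded} and every $x_0$, a deterministic method finds a point with $\|\ggrad f\|_g\leq\eps$ in $O(T)$ queries, for every convex $f\in\cF(L,\Delta)$. It uses only values and gradients of $f$.
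    \item[(ii)] For the potential $\vphi_\beta$, there are $d$ and $x_0$ with the following property. For every method there is a convex $f\in\cF(L,\Delta)$ such that, with probability at least $3/4$, we have $\|\ggrad f(\xi_k)\|_g>\eps$ for all $k\leq T/128$.
\end{enumerate}
\end{theorem}

Equivalently, once $N$ exceeds a large absolute multiple of $\max\{1,\beta^2\Delta/L\}$, the best dimension-free guarantee after $N$ queries is
\begin{equation*}
    \|\ggrad f\|_g^2=\Theta\Bigl(\frac{L\Delta}{N^2}+(L\beta)^{2/3}\Bigl(\frac\Delta N\Bigr)^{4/3}\Bigr).
\end{equation*}
The one-sided condition does not allow even this partial acceleration.

\begin{theorem}[No acceleration under the one-sided condition]\label{thm:plane}
There is an absolute constant $c>0$ such that the following holds. For all $L,\Delta>0$ and $N\geq1$, there are $\beta>0$ and $x_0$ such that, for $\vphi_\beta$ with $d=1$ and for every method, some $f\in\cF(L,\Delta)$ has these properties:
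\begin{enumerate}
    \item[(a)] $\frac L2\,g\preceq\partial^2f\preceq Lg$ on $M$;
    \item[(b)] for every $\alpha\in(0,1/L]$, mirror descent from $x_0$ is admissible and satisfies~\eqref{eq:onesided} with $K=0$;
    \item[(c)] with probability at least $3/4$, $\|\ggrad f(\xi_k)\|_g^2>cL\Delta/N$ for all $k\leq N$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:reduction} shows that a small Riemannian gradient for $\vphi_\beta$ encodes an \emph{exponentially} accurate solution of a Euclidean problem. Sections~\ref{sec:proof-convex} and~\ref{sec:proof-plane} then prove the two theorems.

\subsection{Reduction to Euclidean minimization}\label{sec:reduction}
Replacing $(\vphi,f)$ by $(\beta^2\vphi,\beta^2f/L)$ changes the parameters according to
\begin{equation}\label{eq:scaling}
    (L,\beta,\Delta,\eps,\alpha)\longmapsto(1,\,1,\,\beta^2\Delta/L,\,\beta\eps/L,\,\alpha L).
\end{equation}
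It preserves $T$, the restriction on $\eps$, and condition~\eqref{eq:onesided} with $K=0$. In this subsection we take $L=\beta=1$ and write $\theta:=z/t$.

\begin{lemma}[Geometry of the Gaussian potential]\label{lem:gauss}
The function $\vphi_1$ is a potential that satisfies~\eqref{eq:bounded} with $\beta=1$. Its metric is
\begin{equation}\label{eq:metric}
    g=\frac{dt^2}{t^2}+t\,|d\theta|^2 .
\end{equation}
The dual coordinates are $\eta=(\zeta,\theta)$ with $\zeta=-\frac12|\theta|^2-\frac1t$. On $M^\ast=\{\zeta+\frac12|\theta|^2<0\}$ we have $\vphi_1^\ast(\eta)=-1-\ln(-\zeta-\frac12|\theta|^2)$.
\end{lemma}
\begin{proof}
Along a primal line with velocity $v=(\dot t,\dot z)$, put $A=\dot t/t$ and $B=|t\dot z-\dot tz|\,t^{-3/2}=\sqrt t\,|\dot\theta|$. Differentiating twice gives $g(v,v)=A^2+B^2$, which is~\eqref{eq:metric}. The vector $t\dot z-\dot tz$ is constant along the line, so $C(v,v,v)=-2A^3-3AB^2$. Therefore
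\begin{equation*}
    C(v,v,v)^2=4A^6+12A^4B^2+9A^2B^4\leq4(A^2+B^2)^3 .
\end{equation*}
The formulas for $\eta$ and $\vphi_1^\ast$ follow by direct computation. Both $\vphi_1$ and $|\eta|$ tend to infinity as $t\to0$, so $\vphi_1$ is Legendre.
\end{proof}

The substitution $t=4/s^2$ turns~\eqref{eq:metric} into the hyperbolic metric $4(ds^2+|d\theta|^2)/s^2$. Moving a unit distance towards larger $t$ magnifies all errors in $\theta$ by a constant factor.

Let $\cH_d(\mu)$ be the set of smooth $h:\R^d\to\R$ with
\begin{equation*}
    \mu I\preceq\partial^2h\preceq I,\qquad\min h=0,\qquad h(0)=1 .
\end{equation*}
For $h\in\cH_d(\mu)$, $\Delta>0$ and $0<\eps\leq\min\{\mu,\frac12\}$, put $\nu:=2\eps$ and $\delta:=(e^{\Delta/\nu}-1)^{-1}$, and define
\begin{equation}\label{eq:lift}
    f_h(t,z):=t\,\bigl(h(z/t)+\delta\bigr)-\nu\ln t,\qquad x_0:=\Bigl(\frac{\nu}{1+\delta},\,0\Bigr).
\end{equation}
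For quadratic $h$, this has the form of the negative log-likelihood of linear regression with unknown noise precision $t$.

\begin{lemma}[Stationarity forces exponential accuracy]\label{lem:lift}
We have $\min\{\mu,\nu\}\,g\preceq\partial^2f_h\preceq g$ and $f_h(x_0)-\min f_h=\Delta$. If $\|\ggrad f_h(t,z)\|_g\leq\eps$, then
\begin{equation}\label{eq:accuracy}
    h(z/t)\leq\frac{2\eps^2}{\mu\Delta}\,e^{-\Delta/(4\eps)} .
\end{equation}
\end{lemma}
\begin{proof}
Along a primal line, $\partial^2f_h[v,v]=\nu\,\dot t^2/t^2+t\,\partial^2h(\theta)[\dot\theta,\dot\theta]$. Comparison with~\eqref{eq:metric} gives the Hessian bounds. For fixed $\theta$, the minimum over $t$ is attained at $t=\nu/(h+\delta)$ and equals $\nu+\nu\ln((h+\delta)/\nu)$. The gap is thus $\nu\ln((1+\delta)/\delta)=\Delta$.

In the coordinates $(t,\theta)$, formula~\eqref{eq:metric} gives
\begin{equation*}
    \|\ggrad f_h\|_g^2=\bigl(t(h+\delta)-2\eps\bigr)^2+t\,|\partial h|^2 .
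\end{equation*}
Suppose this is at most $\eps^2$. The first term gives $t(h+\delta)\geq\eps$. Strong convexity gives $|\partial h|^2\geq2\mu h$, so the second term gives $th\leq\eps^2/(2\mu)\leq\eps/2$. Hence $t\delta\geq\eps/2$, and $h\leq\eps\delta/\mu$. The inequality $e^s-1\geq se^{s/2}$ at $s=\Delta/\nu$ now yields~\eqref{eq:accuracy}.
\end{proof}

The derivatives of $f_h$ at $(t,z)$ are determined by those of $h$ at $z/t$, and $x_0,\nu,\delta$ do not depend on $h$. A method applied to $f_h$ is therefore a method applied to $h$, with queries $\theta_k=z_k/t_k$.

The next two bounds are of a classical type. We need them for smooth functions with a prescribed minimum value and for unrestricted randomized queries, so Appendix~\ref{app} includes proofs.

\begin{lemma}[High dimension]\label{lem:high}
Let $0<\mu\leq\frac16$ and $N\geq1$. There are $d$ and a random $h\in\cH_d(\mu)$ such that, for every deterministic method, $\min_{k\leq N}h(\theta_k)>\frac14e^{-8N\sqrt\mu}$ with probability at least $3/4$.
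\end{lemma}

\begin{lemma}[Dimension one]\label{lem:one}
There is an absolute constant $c_1\geq1$ with the following property. For each $N\geq1$ there is a random $h\in\cH_1(\frac12)$ such that, for every deterministic method, $\min_{k\leq N}h(\theta_k)>e^{-c_1N}$ with probability at least $3/4$.
\end{lemma}

\subsection{\texorpdfstring{Proof of Theorem~\ref{thm:convex}}{Proof of the complexity theorem}}\label{sec:proof-convex}
\subsubsection{The lower bound}
By~\eqref{eq:scaling}, assume $L=\beta=1$. Let $N=\lfloor T/128\rfloor$, which we may assume is positive. Choose $\mu:=\max\{\eps,16\eps^2/\Delta\}$. The restriction on $\eps$ gives $\mu\leq\frac16$. Moreover, $\mu\leq16\eps^2(1+\Delta/\eps)/\Delta$, so
\begin{equation*}
    8N\sqrt\mu\leq\frac{T\sqrt\mu}{16}\leq\frac14\Bigl(1+\frac\Delta\eps\Bigr).
\end{equation*}
Take $f=f_h$ with $h$ from Lemma~\ref{lem:high}. With probability at least $3/4$, all of the first $N$ queries satisfy
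\begin{equation*}
    h(\theta_k)>\tfrac14e^{-1/4}e^{-\Delta/(4\eps)}>\tfrac18e^{-\Delta/(4\eps)}\geq\frac{2\eps^2}{\mu\Delta}\,e^{-\Delta/(4\eps)} .
\end{equation*}
By Lemma~\ref{lem:lift}, none of them has $\|\ggrad f\|_g\leq\eps$. This proves (ii).

\subsubsection{The upper bound}
We accelerate inside balls on which the metric is almost constant. Set
\begin{equation*}
    r:=\min\Bigl\{\frac1{2\beta},\frac\Delta\eps\Bigr\},\qquad\sigma_j:=4^j\,\frac{\eps}{8r}.
\end{equation*}
The restriction on $\eps$ gives $\sigma_0<L$.

We use the following form of the accelerated gradient method~\cite[Theorem~2]{Nesterov05}. Let $F$ be convex with $\ell$-Lipschitz gradient on a compact convex set, and let $v$ minimize $F$ there. Started at a point $u$ of the set, and using $k$ gradient evaluations in the set, the method returns a point of the set with objective error at most $2\ell|u-v|^2/k^2$.

\begin{lemma}[One ball]\label{lem:ball}
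From any $x\in M$, using $O(\sqrt{Lr/\eps})$ queries, one can find $y\in M$ with $f(y)\leq f(x)-\eps r/128$ or $\|\ggrad f(y)\|_g\leq\eps$.
\end{lemma}
\begin{proof}
Choose linear coordinates with $g(x)=I$, and let $B$ be the closed ball of radius $r$ about $x$. For a unit vector $v$, condition~\eqref{eq:bounded} gives $|\frac d{ds}g_{x+sv}(v,v)^{-1/2}|\leq\beta$. The derivative of $\vphi$ along this ray therefore stays bounded for $s\leq r$. Since $\vphi$ is Legendre, $B\subset M$~\cite[Lemma~26.2]{Rockafellar}. On $B$ we have $\frac14I\preceq g\preceq4I$~\cite[Theorem~2.1.1]{NN}. Thus $\partial f$ is $4L$-Lipschitz and $\|\ggrad f\|_g\leq2|\partial f|$ on $B$.

We now follow~\cite{LOZ}. Let $J\geq1$ be the least index with $\sigma_J\geq L$. Put $u_0=x$ and
\begin{equation*}
    F_j(y):=f(y)+\sum_{i=0}^j\frac{\sigma_i}2|y-u_i|^2,\qquad
    v_j:=\operatorname*{argmin}_BF_j,\qquad d_j:=|u_j-v_j| .
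\end{equation*}
For $j<J$, the gradient of $F_j$ is $6L$-Lipschitz on $B$. Let $u_{j+1}$ be the result of $\lceil40\sqrt{L/\sigma_j}\rceil$ accelerated steps on $F_j$ from $u_j$. The total cost is $O(\sqrt{L/\sigma_0})$, and
\begin{equation}\label{eq:inner}
    F_j(u_{j+1})-F_j(v_j)\leq\sigma_jd_j^2/128 .
\end{equation}
Strong convexity gives $|u_{j+1}-v_j|\leq d_j/8$. Adding $F_{j+1}(v_{j+1})\leq F_{j+1}(v_j)$ and $F_j(v_j)\leq F_j(v_{j+1})$ gives $d_{j+1}\leq|u_{j+1}-v_j|$. Consequently, $d_j\leq8^{-j}d_0$ and
\begin{equation}\label{eq:distances}
    |v_J-u_i|\leq\sum_{j=i}^J\tfrac98d_j\leq\tfrac97\,8^{-i}d_0\qquad(0\leq i\leq J).
\end{equation}

Return $u_1$ if $f(u_1)\leq f(x)-\eps r/128$, and return $u_J$ otherwise. By~\eqref{eq:inner} and strong convexity,
\begin{equation*}
    f(u_1)\leq F_0(u_1)\leq f(x)-\tfrac12\sigma_0d_0^2+\tfrac1{128}\sigma_0d_0^2\leq f(x)-\tfrac14\sigma_0d_0^2 .
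\end{equation*}
So $u_1$ is returned whenever $d_0\geq r/2$. If $d_0<r/2$, then $v_J$ is interior to $B$ by~\eqref{eq:distances}, and $\partial F_J(v_J)=0$. Using $L\leq4^J\sigma_0$, we obtain
\begin{equation*}
    |\partial f(u_J)|\leq\sum_{i=0}^J\sigma_i|v_J-u_i|+4Ld_J\leq\bigl(\tfrac{18}7+4\bigr)\sigma_0d_0\leq4\sigma_0r=\frac\eps2 .
\end{equation*}
Hence $\|\ggrad f(u_J)\|_g\leq\eps$.
\end{proof}

Apply Lemma~\ref{lem:ball} repeatedly from $x_0$ until its second alternative occurs. This takes at most $1+128\Delta/(\eps r)$ rounds. Since $\Delta/(\eps r)=\max\{1,2\beta\Delta/\eps\}$, the number of queries is
\begin{equation*}
    O\Bigl(\frac{\Delta}{\eps r}\sqrt{\frac{Lr}\eps}\Bigr)=O\Bigl(\frac{\sqrt{L\Delta}}\eps\sqrt{\frac\Delta{\eps r}}\Bigr)=O(T).
\end{equation*}
This proves (i) and completes the proof of Theorem~\ref{thm:convex}.\qed

\subsection{\texorpdfstring{Proof of Theorem~\ref{thm:plane}}{Proof of the planar lower bound}}\label{sec:proof-plane}
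We first show that, for the objectives~\eqref{eq:lift}, the metric never shrinks in the direction of a mirror descent step.

\begin{lemma}[The one-sided condition with $K=0$]\label{lem:K0}
For $\vphi_1$, the instance~\eqref{eq:lift} and every $\alpha\in(0,1]$, mirror descent is admissible and satisfies~\eqref{eq:onesided} with $K=0$.
\end{lemma}
\begin{proof}
The set $\Omega:=\{t(h(\theta)+\delta)\leq\nu\}$ contains $x_0$. Fix a point of $\Omega$, with dual coordinates $\eta$ and gradient
\begin{equation*}
    G=\partial f_h=\bigl(h+\delta-\la\theta,\partial h\ra-\nu/t,\ \partial h\bigr).
\end{equation*}
Write $\eta-sG=(\zeta_s,\theta_s)$ for $s\in[0,1]$. Then $\theta_s=\theta-s\,\partial h$ and
\begin{equation*}
    \pi(s):=-\zeta_s-\tfrac12|\theta_s|^2=\frac1t+s\Bigl(h+\delta-\frac\nu t\Bigr)-\frac{s^2}2|\partial h|^2 .
\end{equation*}
Since $\partial^2h\preceq I$, we have $h(\theta_s)\leq h-\frac s2|\partial h|^2$. Since also $\nu/t\geq h+\delta$ and $s\nu\leq1$,
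\begin{equation*}
    \nu\pi(s)=(1-s\nu)\,\frac\nu t+s\nu\Bigl(h+\delta-\frac s2|\partial h|^2\Bigr)\geq h(\theta_s)+\delta>0 .
\end{equation*}
By Lemma~\ref{lem:gauss}, $\eta-sG$ lies in $M^\ast$ and has $t$-coordinate $1/\pi(s)$. So the step is admissible and stays in $\Omega$. Finally, $\vphi_1^\ast(\eta-sG)=-1-\ln\pi(s)$, where $\pi'\leq0$, $\pi''\leq0$ and $\pi'''=0$. Therefore
\begin{equation*}
    \partial^3\vphi_1^\ast(\eta-sG)[G,G,G]=(\ln\pi)'''=\frac{2(\pi')^3}{\pi^3}-\frac{3\pi'\pi''}{\pi^2}\leq0 .\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Define $\beta$ by $\beta^2\Delta/L=2c_1N$, so that the gap equals $2c_1N$ after the rescaling~\eqref{eq:scaling}. Use~\eqref{eq:lift} with $\eps=\mu=\frac12$, hence $\nu=1$, and with $h$ from Lemma~\ref{lem:one}. Lemmas~\ref{lem:lift} and~\ref{lem:K0} give (a) and (b). The right-hand side of~\eqref{eq:accuracy} is at most $e^{-c_1N}$. So, with probability at least $3/4$, all $N$ queries have gradient norm greater than $\frac12$. In the original units,
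\begin{equation*}
    \|\ggrad f(\xi_k)\|_g^2>\frac{L^2}{4\beta^2}=\frac{L\Delta}{8c_1N}.\qedhere
\end{equation*}
\end{proof}

\begin{remark}[The averaged metric]
Let $\alpha\leq1/L$. By~\eqref{eq:SQ}, each of these queries also satisfies $\cS_\alpha(\xi_k)>L\Delta/(12c_1N)$, provided the mirror step from it is admissible. Thus the order $1/N$ that~\cite[Proposition~4.1]{EP} gives in the averaged metric is optimal for convex objectives as well.
\end{remark}

\begin{remark}[Scope]
Like~\eqref{eq:EP}, all bounds here are in terms of the gap $\Delta$. In~\eqref{eq:lift}, the minimizer has $t$-coordinate $e^{\Delta/\nu}$ times that of $x_0$, so the results do not exclude faster rates in terms of the Bregman distance to a minimizer. The dimensions in Theorems~\ref{thm:exact} and~\ref{thm:convex} are very large, and we have not optimized them. In Theorem~\ref{thm:plane}, the scale $\beta$ depends on $N$, and~\eqref{eq:onesided} is verified along the trajectory from $x_0$, as~\cite{EP} requires. It is not claimed for every starting point.
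\end{remark}

\section{Conclusion}
Under the one-sided cubic condition, the dimension-free stationarity bound of~\cite{EP} can be improved only in its constant. For $K>0$ the best constant is $\Gamma(L,K)$, and mirror descent attains it. Convexity alone does not improve the order. Together with a bounded cubic tensor it permits partial acceleration, to the order $N^{-4/3}$, and the geometry of the normal family rules out anything faster.

Two questions about convex objectives remain open. The first is whether the exponent $4/3$ persists when the metric is flat but $C\neq0$, as for the Burg entropy. The second is whether acceleration is possible when the one-sided condition holds for every starting point.

\appendix
\section{Proofs of auxiliary results}\label{app}
Fix a smooth even $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Suppose that $\mu I\preceq\partial^2H\preceq I$ and $Z:=H(0)-\min H>0$. Then
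\begin{equation}\label{eq:normalize}
    h(\theta):=\bigl(H(\sqrt Z\,\theta)-\min H\bigr)/Z
\end{equation}
belongs to $\cH_d(\mu)$. In both constructions, $Z$ and $\min H$ are not random, so querying $h$ is equivalent to querying $H$.

\subsection{High dimension}
\begin{proof}[Proof of Lemma~\ref{lem:high}]
Let $\lambda\in(0,1)$ solve $(1-\lambda)^2=16\mu\lambda$. Then $\ln(1/\lambda)\leq\lambda^{-1/2}-\lambda^{1/2}=4\sqrt\mu$. Choose $m>N$ with $\lambda^{2(m-N+1)}\leq\frac12$.

\emph{The chain.} For $\gamma\geq0$, define $\rho_\gamma$ by $\rho_\gamma(0)=\rho_\gamma'(0)=0$ and
\begin{equation*}
    \rho_0''(s)=\chi(s),\qquad\rho_\gamma''(s)=\chi(s)\bigl(1-\chi(s/(2\gamma))\bigr)\quad(\gamma>0).
\end{equation*}
Then $\rho_\gamma=0$ on $[-2\gamma,2\gamma]$, $|\rho_\gamma'|\leq2$ and $|\rho_\gamma'-\rho_0'|\leq4\gamma$. On $\R^m$ set
\begin{equation*}
    V_\gamma(w):=\frac18\Bigl(\sum_{i=1}^{m-1}\rho_\gamma(w_i-w_{i+1})+(1-\lambda)\rho_\gamma(w_m)-(1-\lambda)w_1\Bigr),
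\end{equation*}
so that $0\preceq\partial^2V_\gamma\preceq\frac12I$. Let $w^\gamma$ minimize $V_\gamma(w)+\mu|w|^2$, with minimum value $-Z_\gamma$. Put
\begin{equation*}
    Y_\gamma:=\mu\sum_{i=N}^m(|w_i^\gamma|-\gamma)_+^2 .
\end{equation*}
Since $\rho_0(s)=s^2/2$ on $[-1,1]$, the optimality equations show that $w^0_i=\lambda^i$ and $Z_0=\lambda(1-\lambda)/16$. Hence
\begin{equation*}
    \frac{Y_0}{Z_0}\geq\frac{\mu}{Z_0}\cdot\frac{\lambda^{2N}}{2(1-\lambda^2)}=\frac{\lambda^{2N-2}}{2(1+\lambda)}>\frac14e^{-8N\sqrt\mu}.
\end{equation*}
By strong convexity, $w^\gamma$, $Y_\gamma$ and $Z_\gamma$ are continuous at $\gamma=0$. Fix $\gamma>0$ for which the strict inequality persists, and write $V,w^\star,Y,Z$ for the corresponding objects.

\emph{The embedding.} Let $U\in\R^{d\times m}$ have uniformly random orthonormal columns $u_1,\dots,u_m$, and set
\begin{equation*}
    H(\xi):=\chi(|\xi|/R)\,V(U^\top\xi)+\mu|\xi|^2 .
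\end{equation*}
The gradient of $V$ is bounded and $V(0)=0$. So the terms of $\partial^2H$ that involve derivatives of $\chi$ have norm at most a constant times $1/R$, uniformly in $d$ and $U$. Choose $R\geq3|w^\star|$ so large that this norm is at most $\mu$. Then $\mu I\preceq\partial^2H\preceq(\frac12+3\mu)I\preceq I$. The minimizer of $H$ is $Uw^\star$, and $H(0)=0$, $\min H=-Z$.

Call $\xi$ \emph{$k$-blind} if $|\xi|>2R$, or if $|\la u_i,\xi\ra|<\gamma$ for all $i\geq k$. For $k\leq N$, every $k$-blind point satisfies $H(\xi)+Z\geq Y$. Indeed, if $|\xi|\leq R$, then $H(\xi)+Z\geq\mu|U^\top\xi-w^\star|^2\geq Y$. If $|\xi|>R$, then $H(\xi)+Z\geq\frac\mu2|\xi-Uw^\star|^2\geq2\mu|w^\star|^2\geq Y$.

\emph{The queries.} Define $H^{(k)}$ like $H$, keeping in $V$ only the linear term and the differences with $i<k$. It depends only on $u_1,\dots,u_k$, and it agrees with $H$ near every $k$-blind point. Answer the $k$-th query $\xi_k$ from $H^{(k)}$, so that $\xi_k$ depends only on $u_1,\dots,u_{k-1}$. Given these vectors, each $u_i$ with $i\geq k$ is uniform on the unit sphere of their orthogonal complement. The conditional mean of $\la u_i,\xi_k\ra^2$ is therefore at most $|\xi_k|^2/(d-N)$.

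By Markov's inequality, the probability that some $\xi_k$ with $k\leq N$ is not $k$-blind is at most $4NmR^2/(\gamma^2(d-N))$. This is at most $\frac14$ for large $d$. The truncation principle and~\eqref{eq:normalize} complete the proof.
\end{proof}

\subsection{Dimension one}
\begin{proof}[Proof of Lemma~\ref{lem:one}]
Let $b\in(0,\frac15]$ be a small absolute constant and $J:=8N$. Draw independent uniform signs $\sigma_1,\dots,\sigma_J$, and set
\begin{equation*}
    p_0:=3,\qquad p_j:=p_{j-1}+3\sigma_jb^j,\qquad I_j:=[p_j-2b^j,\,p_j+2b^j].
\end{equation*}
Given $p_{j-1}$, the two possible intervals $I_j$ are disjoint and lie within distance $b^{j-1}$ of $p_{j-1}$. Define
\begin{equation*}
    u(\xi):=\xi-p_0-\sum_{j=1}^J3\sigma_jb^j\,\chi\Bigl(\frac{\xi-p_{j-1}}{b^{j-1}}\Bigr),\qquad H:=\tfrac38u^2 .
\end{equation*}
The $j$-th cutoff is supported in $I_{j-1}$ and equals $1$ on $I_j$. Thus $u=\xi-p_0$ outside $I_0$, and $u=\xi-p_J$ on $I_J$. On $I_{j-1}\setminus I_j$ we have $|u|\leq3b^{j-1}$, $u'=1+O(b)$ and $u''=O(b^{2-j})$. Hence $H''=\frac34((u')^2+uu'')=\frac34+O(b)$ everywhere. Fix $b$ so that $\frac12\leq H''\leq1$. We have $\min H=H(p_J)=0$ and $H(0)=27/8$. Outside $I_J$, strong convexity gives $H>b^{2J}$.

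Near a point outside $I_j$, the function $H$ is determined by $\sigma_1,\dots,\sigma_j$. We may therefore reveal the signs as they are needed. If $j<J$ signs are known and the current query lies in $I_j$, reveal the next sign, and repeat. Each new sign ends this process with conditional probability at least $\frac12$, because the two candidates for the next interval are disjoint.

So $N$ queries reveal at most $2N$ signs in expectation. By Markov's inequality, with probability at least $\frac34$ fewer than $J$ signs are revealed, and then no query lies in $I_J$. After the normalization~\eqref{eq:normalize}, every query then satisfies $h(\theta_k)>\frac14b^{16N}\geq b^{17N}$. Take $c_1=17\ln(1/b)$.
\end{proof}

\end{document}
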